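# Random Segmentation of Gaussian Random Field Data: A Square-Root Law for Covariance Estimation

Claude

*Autonomous unpublished manuscript*

*Abstract:* Large Gaussian Random Field (GRF) data sets are often fitted by dividing the $n$ locations at random into $K$ blocks and combining block summaries. We determine the statistical cost of this practice for multivariate anisotropic Matérn fields on a fixed domain, for every dimension and smoothness. The $K$ random blocks are worth $n/\sqrt K$ locations. No interactive method within a stated, polynomially large communication budget does better. One round of logarithmically short messages attains this rate, up to a constant for noisy data and up to a factor $\ln K$ for exact data. For exact data, the usual block likelihood is worth only $n/K$ locations, whereas spatially contiguous blocks retain the rate of all $n$. The lower bound rests on an information inequality for protocols whose parties hold dependent Gaussian data.

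## 1. Introduction

Gaussian Random Field (GRF) models are a standard tool in Geostatistics, Machine Learning and the analysis of computer experiments. Evaluating their likelihood at $n$ locations takes order $n^3$ operations. A common response to this "big-$n$" problem is *segmentation*: the locations are divided into $K$ blocks of size $m=n/K$, each block is processed separately, and the results are combined.

Davanloo Tajbakhsh, Aybat and del Castillo (2014, 2016) use segmentation in their Sparse Precision matrix Selection (SPS) method and in its multivariate version, GSPS. They consider Spatial Segmentation (SS), with contiguous blocks, and Random Selection (RS). They favor RS for large $n$, and suggest that infill sampling makes random blocks approximately conditionally independent. Random blocks also appear in products of experts (Deisenroth and Ng, 2015), meta-kriging (Guhaniyogi and Banerjee, 2018) and mini-batch training (Chen et al., 2022). Since every random block observes the same realization over the same region, two questions arise: **i**) how much information do the usual combination rules recover, and **ii**) how much could *any* rule recover?

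We answer both for the Matérn family. With $N$ exactly observed realizations, where $N=1$ is allowed, the mean squared errors have the following orders.

| Data and method | Mean squared error |
|---|---|
| Pooled data, or SS with short messages | $1/(Nn)$ |
| RS, best method with limited communication | $\sqrt K/(Nn)$, up to a factor $\ln (eK)$ |
| RS, block likelihood | $K/(Nn)$ |

Thus random blocks are far from independent, and treating them as independent gives the rate of a single block. A different combination rule regains a factor $\sqrt K$. The remaining factor $\sqrt K$ cannot be regained without heavy communication. The effective number of locations, $n/\sqrt K$, is the same when there is measurement error.

For pooled data, fixed-domain rates are well understood; see Anderes (2010), Loh, Sun and Wen (2021) and the recent preprint arXiv:2612.19977. Block likelihoods have been studied by Eidsvik et al. (2014), Stein (2014) and Alegría (2024), and Mukerjee (2021) finds that spreading out each block helps in estimating a mean. Bachoc, Bevilacqua and Velandia (2019) give fixed-domain theory for composite likelihoods in one dimension. The upper bounds of Chen et al. (2022) contain a term governed by the batch size. These works analyze particular procedures and do not bound what a segmentation permits.

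The closest lower bounds come from distributed inference. Barnes, Han and Özgür (2020) bound the Fisher information of messages computed from independent samples. Szabó, Vuursteen and van Zanten (2023) find a $\sqrt K$ loss in signal detection with independent machines, which is analogous to our noisy case. For dependent data, Hadar et al. (2019) determine the cost of estimating one correlation between two parties, and Rahmani et al. (2024) treat unstructured covariance matrices whose coordinates are split among machines. Our problem has $K$ strongly dependent parties, possibly one realization, and block marginals that themselves depend on the parameter.

Section 2 describes the model and the admissible methods. Section 3 establishes the square-root law. Section 4 treats the block likelihood and SS, and Section 5 concludes. Four technical lemmas are proved in the Appendix.

### 1.1. Notation

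The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on the model constants $d,p,\nu,\tau,\gamma$ introduced below and on a failure probability $\delta\in(0,1)$. Since $\delta$ is arbitrary, we intersect boundedly many events of probability $1-\delta$ without comment. For a function $F(x,x')$, $[F]$ is the matrix of its values at pairs of locations. A function $g$ of the lag is identified with $(x,x')\mapsto g(x-x')$. An $n\times n$ matrix $Q$ is identified with the functional $Q(F)=\sum_{i,i'}Q_{ii'}F(x_i,x_{i'})$.

## 2. Preliminaries: segmentation of a multivariate GRF

Let $x_1,\dots,x_n$ be independent and uniform on $\mathcal X=[0,1]^d$. Fix $\nu>0$ and put $s=\nu+d/2$. The anisotropic Matérn correlation is
$$\rho_A(u)=c_\nu\det(A)^{1/2}\int_{\mathbb R^d}e^{i\omega^\top u}(1+\omega^\top A\omega)^{-s}\,d\omega,\qquad \rho_A(0)=1 .$$
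We observe $N$ independent realizations $\mathbf y^{(r)}=(y_i^{(r)})_{i\le n}$, with $y_i^{(r)}\in\mathbb R^p$, from $\mathcal N(0,\Sigma)$, where
$$\Sigma=R_A\otimes\Gamma+\tau^2I,\qquad R_A=[\rho_A].$$
The noise level $\tau\ge0$ is known, and $\tau=0$ gives the separable model of GSPS. For a fixed $\gamma>1$, the unknown $\theta=(\Gamma,A)$ lies in
$$\Theta=\{(\Gamma,A):\ \gamma^{-1}I\preceq\Gamma\preceq\gamma I,\ \ \gamma^{-1}I\preceq A\preceq\gamma I,\ \ \operatorname{tr}A=d\},$$
which carries the Frobenius norm. We fix the trace because, for $d\le3$, the overall range cannot be separated from the scale of $\Gamma$ (Zhang, 2004).

Under RS, $n=Km$ and the indices are partitioned at random into $K$ blocks of size $m$. The blocks are therefore independent uniform samples of locations. Under SS, the blocks are the locations in $K$ congruent subcubes of $\mathcal X$. We call the locations and the partition the *design*. All risks are conditional on it.

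**Definition.** In a *$B$-bit protocol*, each block is held by one party, and all parties know the design and a shared random string. They write at most $B$ bits in total on a common board. The board and the string determine who writes next. Each bit is a function of the writer's data, the board and the string. The output is a function of the final board and the string. We put
$$\mathcal R(B)=\inf_{B\text{-bit protocols}}\ \sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta-\theta\|^2 .$$
A statistic is *additive* if it is a sum of square-integrable functions of the individual blocks. No limit is placed on the precision of an additive statistic.

Given the string, the data sets that produce a given board form a product of $K$ sets, one for each block. This is the only structural property of protocols that we use.

We also use three standard facts about $H=H^s(\mathbb R^d)$. Let $\|\cdot\|_\otimes$ be the norm of the Hilbert tensor product $H\otimes H$, and let $\|\cdot\|_*$ be its dual norm.

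**(F1)** The reproducing kernel norm of $\rho_A$ is equivalent to that of $H$, uniformly over $\Theta$. Hence $v^\top R_Av\asymp\|\sum_i v_i\delta_{x_i}\|_{H^*}^2$, and
$$\|R_A^{1/2}QR_A^{1/2}\|_F\asymp\|Q\|_*,\qquad \|R_A^{-1/2}[F]R_A^{-1/2}\|_F\lesssim\|F\|_\otimes .$$
The last bound follows from the preceding one by duality.

**(F2)** Let $0<t\le1$. If $F$ is supported on a set of volume $V$ and $|\partial^\alpha F|\le C_\alpha\, b\,t^{-|\alpha|}$ for all $\alpha$, then $\|F\|_\otimes^2\lesssim b^2Vt^{-4s}$. If $\varphi$ is a fixed smooth bump and the functions $\varphi((\cdot-z_i)/t)$ have disjoint supports, then
$$\Big\|\sum_iv_i\varphi((\cdot-z_i)/t)\Big\|_H^2\lesssim t^{-2\nu}\sum_iv_i^2 .$$
Both bounds follow from $(1+\|\omega\|^2)^s\le t^{-2s}(1+t^2\|\omega\|^2)^{\lceil s\rceil}$.

**(F3)** Let $\mathcal P$ be the polynomials of degree less than $s$. Let $\mathcal H$ consist of the functions in $H^s(\mathcal X)$ that are $L^2$-orthogonal to $\mathcal P$. On $\mathcal H$, the top-order Sobolev–Slobodeckij seminorm $\|\cdot\|_{\mathcal H}$ is equivalent to the full norm (Dupont and Scott, 1980). The Gagliardo–Nirenberg inequality gives
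$$\|v\|_\infty\lesssim\|v\|_{L^2}^{1-d/(2s)}\|v\|_{\mathcal H}^{d/(2s)},\qquad v\in\mathcal H.\tag{1}$$
Divide $\mathcal X$ into cubes of side $\ell$ with corners $o$. Let $S_{o,\ell}v\in\mathcal H$ be the function $u\mapsto\ell^{-\nu}v(o+\ell u)$ minus its projection on $\mathcal P$. By scaling, and because squared seminorms are superadditive over disjoint cubes,
$$\sum_o\|S_{o,\ell}v\|_{\mathcal H}^2\lesssim\|v\|_H^2,\qquad\text{and hence}\qquad\sum_o\|(S_{o,\ell}\otimes S_{o,\ell})F\|_{\mathcal H\otimes\mathcal H}^2\lesssim\|F\|_\otimes^2.\tag{2}$$

## 3. Estimation from randomly segmented data

Define
$$M=\frac n{\sqrt K}=\sqrt{nm},\qquad
(\mathcal I(x),\ \beta,\ L)=\begin{cases}\big(x,\ \ \tfrac52+\tfrac{4\nu}d,\ \ \ln(eK)\big),&\tau=0,\\[2pt] \big(x^{d/(2\nu+d)},\ \ 1,\ \ 1\big),&\tau>0.\end{cases}$$
The minimax risk for pooled data at $n$ locations has order $1/(N\mathcal I(n))$; see Theorem 8. Our main result says that RS replaces $n$ by $M$.

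**Theorem 1 (square-root law).** *There are constants $c,C,m_0$ such that, for all $N\ge1$, $K\ge1$ and $m\ge m_0$, the following hold with probability at least $1-\delta$ over the RS design.*

*(a) For every $B\ge0$,*
$$\mathcal R(B)\ \ge\ \frac{c}{N\mathcal I(M)+K^\beta B}.$$
*Every additive estimator has maximum risk at least $c/(N\mathcal I(M))$. Both bounds hold for estimating $\Gamma$ when $A$ is known and, if $d\ge2$, for estimating $A$ when $\Gamma$ is known.*

*(b) There is a protocol in which each block sends one message of at most $C\ln(nN)$ bits, and*
$$\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta-\theta\|^2\le\frac{CL}{N\mathcal I(M)} .$$
*When $A$ is known, an unbiased additive estimator of $\Gamma$ attains the same bound.*

**Remark.** The theorem determines $\mathcal R(B)$, up to constants and the factor $L$, whenever
$$CK\ln(nN)\le B\le N\mathcal I(M)/K^\beta .$$
For $N=1$ this range is nonempty if $K$ is at most a small power of $n$. For large $N$ it is nonempty for every $K$. For additive estimators there is no restriction on $K$.

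The origin of $M$ is easiest to see when $\tau=0$. There are $h^{-d}$ cubes of side $h$, and about $nmh^d$ pairs within distance $h$ that share a block. Most cubes contain no such pair once $h^{-d}\gg\sqrt{nm}$.

The lower bound uses the following inequality, which holds for every covariance model and every segmentation.

**Theorem 2.** *Let the data be $N$ independent draws from $\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ and the coordinates are divided into $K$ blocks. Suppose that*
$$\dot\Sigma=D+\Lambda^{1/2}W\Lambda^{1/2},\tag{3}$$
*where all matrices are symmetric, $\Lambda$ is block diagonal with $0\preceq\Lambda\preceq\Sigma$, and the diagonal blocks of $W$ vanish. Then every bounded real output $T$ of a $B$-bit protocol satisfies*
$$\Big|\frac d{dt}\mathbb E_{\Sigma+t\dot\Sigma}T\Big|_{t=0}\le(\operatorname{Var}_\Sigma T)^{1/2}\Big(\sqrt{N/2}\,\|\Sigma^{-1/2}D\Sigma^{-1/2}\|_F+\sqrt{2B\ln2}\,\|W\|_2\Big).$$
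*For additive $T$, the inequality holds without the term containing $B$.*

*Proof.* The derivative is linear in the direction. In direction $D$, the Fisher information of the pooled data is $\frac N2\|\Sigma^{-1/2}D\Sigma^{-1/2}\|_F^2$, so the Cramér–Rao inequality gives the first term. The other direction changes no block marginal, which settles the additive case.

For a protocol, stack the realizations and replace $\Sigma,\Lambda,W$ by $N$-fold direct sums. This preserves $\|W\|_2$. In the second direction the data can be written as $u+\Lambda^{1/2}z$, where $u\sim\mathcal N(0,\Sigma-\Lambda)$ and $z\sim\mathcal N(0,I+tW)$ are independent. The score at $t=0$ is $S=\frac12z^\top Wz$.

Let $\mathcal F$ be generated by $u$, the string and the board. The derivative equals $\operatorname{Cov}(T,\mathbb E[S\mid\mathcal F])$, so it suffices to show that, at $t=0$,
$$\operatorname{Var}\mathbb E[S\mid\mathcal F]\le2B\ln2\,\|W\|_2^2 .\tag{4}$$

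Given $\mathcal F$, the vector $z$ is standard Gaussian conditioned on a product set. Its blocks are therefore conditionally independent. Let $\mu$ and $V\succ0$ be its conditional mean and block diagonal covariance, and put $e=z-\mu$. Then
$$S=\tfrac12\mu^\top W\mu+\mu^\top We+\sum_{k<k'}e_k^\top W_{kk'}e_{k'} .$$
The terms of the last sum are conditionally uncorrelated with each other and with $e$. Hence $\operatorname{Var}(S\mid\mathcal F)\ge\frac12\operatorname{tr}(WVWV)$.

In an eigenbasis of $V$, the inequality $v_iv_j\ge1+\ln v_i+\ln v_j$ gives
$$\operatorname{tr}(WVWV)=\sum_{i,j}W_{ij}^2v_iv_j\ge\operatorname{tr}W^2+2\operatorname{tr}(W^2\ln V).$$
Now $\operatorname{Var}S=\frac12\operatorname{tr}W^2$ and $\mathbb E(V+\mu\mu^\top)=I$. The law of total variance yields
$$\operatorname{Var}\mathbb E[S\mid\mathcal F]\le-\mathbb E\operatorname{tr}(W^2\ln V)=\mathbb E\operatorname{tr}\big[W^2(V+\mu\mu^\top-I-\ln V)\big].$$

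The matrix in parentheses is positive semidefinite. Its trace is twice the Kullback–Leibler divergence of $\mathcal N(\mu,V)$ from $\mathcal N(0,I)$. Gaussian laws maximize entropy for given first and second moments, so this divergence is at most that of the conditional law of $z$. The latter equals $-\ln\Pr(\text{board}\mid u,\text{string})$, whose mean is at most $B\ln2$. This proves (4). ∎

**Remark.** For two parties and a single correlation near zero, (4) reproduces the optimal constant of Hadar et al. (2019), so $2\ln2$ cannot be improved. Absorbing existing correlation into shared randomness is also an idea from that paper. Their proof uses a symmetric strong data-processing inequality, whereas the one above uses only conditional means and covariances.

To apply Theorem 2, we need a matrix $D$ that agrees with $\dot\Sigma$ inside every block but carries little information. Call $g$ *admissible* if $g(u)=\int e^{i\omega^\top u}\phi(\omega)\,d\omega$ for a real even $\phi$ satisfying
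$$|\partial^\alpha\phi(\omega)|\le C_\alpha(1+\|\omega\|)^{-2s-|\alpha|}\qquad\text{for all }\alpha.$$
We fix the constants $C_\alpha$ so that $\rho_A$ and its derivatives with respect to $A$ in unit directions are admissible throughout $\Theta$.

**Lemma 3.** *An admissible $g$ can be written as $g_*+\sum_{j\ge0}g_j$ with smooth even terms, where $|\partial^\alpha g_*|\lesssim_\alpha1$ and*
$$g_j(0)=0,\qquad g_j(u)=0\ \text{ for }\|u\|>2^{-j},\qquad|\partial^\alpha g_j|\lesssim_\alpha2^{-j(2\nu-|\alpha|)} .$$
*Moreover, put $\bar g_j=\sum_{i\ge j}g_i$. For each $j\ge0$ there is a symmetric function $G_j$ such that*
$$g=G_j+\bar g_j\ \text{ on }\mathcal X^2,\qquad\|G_j\|_\otimes^2\lesssim2^{jd},\qquad|\bar g_j|\lesssim2^{-2\nu j}.\tag{5}$$

**Lemma 4.** *With probability at least $1-\delta$ over the RS design, the following holds for all $\theta\in\Theta$, all admissible $g$, and all symmetric $\Gamma'$ with $\|\Gamma'\|_2\le\gamma$. The matrix $[g]\otimes\Gamma'$ has a decomposition (3) with*
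$$\|\Sigma^{-1/2}D\Sigma^{-1/2}\|_F^2\lesssim\mathcal I(M),\qquad\|W\|_2^2\lesssim K^\beta .$$

Both lemmas are proved in the Appendix.

*Proof of Theorem 1(a).* Take a segment $\theta_t=(I,I)+tv$ in $\Theta$, with $|t|\le t_1$ for a constant $t_1>0$. Here $v$ is a unit direction that changes only $\Gamma$ or only $A$. At each point of the segment, the derivative of $\Sigma$ has the form covered by Lemma 4.

Let $\hat\theta$ have maximum risk $r$ on the segment. Put $T=\langle\hat\theta-\theta_0,v\rangle$, truncated to $[-t_1,t_1]$ in the case of a protocol. Then $\operatorname{Var}_{\theta_t}T\le r$ and $|\mathbb E_{\theta_t}T-t|\le\sqrt r$.

By Theorem 2, the derivative of $\mathbb E_{\theta_t}T$ is at most $\sqrt{rI_0}$, where $I_0\lesssim N\mathcal I(M)+K^\beta B$. The second term is absent for additive estimators. The mean value theorem gives $2t_1-2\sqrt r\le2t_1\sqrt{rI_0}$, so $r\gtrsim1/(1+I_0)$. ∎

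For the upper bound, we imitate a quadratic variation of the continuously observed field using only products of observations from the same block.

Let $\mathcal W$ be the set of nonzero smooth functions that are compactly supported in $(0,1)^d$ and orthogonal to $\mathcal P$. Let $1/h$ be an integer, put $J=h^{-d}$, and let $\mathcal C$ be a set of corners of the grid cubes of side $h$. For $\psi\in\mathcal W$, define
$$\lambda_o(v)=h^{-\nu}\int\psi(u)v(o+hu)\,du,\qquad a=\sum_{o\in\mathcal C}\lambda_o\otimes\lambda_o .$$
The functional $a$ has density
$$a(x,x')=h^{-2\nu-2d}\sum_{o\in\mathcal C}\psi\Big(\frac{x-o}h\Big)\psi\Big(\frac{x'-o}h\Big).$$
Since $\lambda_o(v)=\int\psi\,S_{o,h}v$, inequality (2) and direct calculation give
$$\|a\|_*^2\lesssim J,\qquad\sup_x\|a(x,\cdot)\|_{H^*}^2\lesssim Jh^{-2s},\qquad\|a\|_{L^2}^2\lesssim Jh^{-4s}.\tag{6}$$
Also $a(\rho_A)\Gamma=|\mathcal C|\,\mu_h(\theta;\psi)$, where $\hat\psi(\omega)=\int\psi(u)e^{i\omega^\top u}du$ and
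$$\mu_h(\theta;\psi)=c_\nu\det(A)^{1/2}\,\Gamma\int|\hat\psi(\omega)|^2(h^2+\omega^\top A\omega)^{-s}\,d\omega .$$

**Lemma 5.** *There are $\psi_1,\dots,\psi_q\in\mathcal W$ and $c_0>0$ such that, for all $h\in[0,1]$ and $\theta,\theta'\in\Theta$,*
$$\sum_{l=1}^q\|\mu_h(\theta;\psi_l)-\mu_h(\theta';\psi_l)\|_F\ge c_0\|\theta-\theta'\| .$$

Write $a_l$ for the functional $a$ built from $\psi_l$.

**Lemma 6.** *For every $\varepsilon\in(0,1)$ there are constants $c_\varepsilon,m_\varepsilon,K_\varepsilon$ with the following property. Suppose that $m\ge m_\varepsilon$ and, if $\tau=0$, that $K\ge K_\varepsilon$. Then there is a nonrandom $h$ with $c_\varepsilon\mathcal I(M)/L\le J\lesssim n$ for which the following holds with probability at least $1-\delta$.*

*There are a set $\mathcal C$ with $|\mathcal C|\ge J/2$ and matrices $Q_1,\dots,Q_q$, all depending only on the design. Each $Q_l$ is supported on pairs of distinct locations in the same block, and*
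$$\|Q_l-a_l\|_*^2\le\varepsilon^2J,\qquad\|Q_l\|_F^2\lesssim\frac{Jh^{-4s}}{M^2},\qquad\|(R_A+\tau^2I)^{1/2}Q_l(R_A+\tau^2I)^{1/2}\|_F^2\lesssim J.\tag{7}$$
*The implied constants in (7) are uniform over $\Theta$ and do not depend on $\varepsilon$.*

These two lemmas are also proved in the Appendix. They lead to the following estimator.

> **Algorithm 1.** Fitting a multivariate GRF from random blocks
>
> **input:** the design, and the data of each block.
>
> 1. From the design, compute the matrices $Q_1,\dots,Q_q$ of Lemma 6.
> 2. Block $k$ sends $Z_{lk}=N^{-1}\sum_r\sum_{i,i'\in\text{block }k}(Q_l)_{ii'}\,y_i^{(r)}y_{i'}^{(r)\top}$ for $l\le q$.
> 3. Put $Z_l=\sum_kZ_{lk}$.
>
> **return:** $\hat\theta\in\operatorname{argmin}_{\theta\in\Theta}\sum_l\|Z_l-Q_l(\rho_A)\Gamma\|_F$.

*Proof of Theorem 1(b).* Assume first the hypotheses of Lemma 6, with $\varepsilon$ to be chosen. Let $P(t)$ count the ordered pairs of distinct locations that share a block and lie within distance $t$. Then
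$$\mathbb EP(t)\lesssim M^2t^d.\tag{8}$$
Fix a small $t\in(0,1)$ and choose $j$ with $2^{-j}\asymp th$. By Markov's inequality, we may assume that $P(2^{-j})\lesssim M^2(th)^d$.

For admissible $g$, the bounds (5)–(7) and the Cauchy–Schwarz inequality give
$$|(Q_l-a_l)(G_j)|\lesssim\varepsilon t^{-d/2}J$$
and
$$|Q_l(\bar g_j)|+|a_l(\bar g_j)|\lesssim(th)^{2\nu}\Big(\|Q_l\|_FP(2^{-j})^{1/2}+\|a_l\|_{L^2}(th)^{d/2}\Big)\lesssim t^{2\nu+d/2}J .$$
Choosing first $t$ and then $\varepsilon$, we obtain, for any prescribed constant $\varepsilon'>0$,
$$|Q_l(g)-a_l(g)|\le\varepsilon'J\qquad\text{for all admissible }g.\tag{9}$$

Apply (9) to $\rho_A$ and its derivatives. It shows that $\theta\mapsto(Q_l-a_l)(\rho_A)\Gamma$ is $C\varepsilon'J$-Lipschitz on the convex set $\Theta$. For small $\varepsilon'$, Lemma 5 then yields
$$\sum_l\|Q_l(\rho_A)\Gamma-Q_l(\rho_{A'})\Gamma'\|_F\ge\tfrac14c_0J\|\theta-\theta'\| .$$

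Since $Q_l$ has zero diagonal, $\mathbb EZ_l=Q_l(\rho_A)\Gamma$. Since $\Sigma\preceq\gamma(R_A+\tau^2I)\otimes I$, the variance formula for Gaussian quadratic forms and (7) give $\mathbb E\|Z_l-\mathbb EZ_l\|_F^2\lesssim J/N$. By the definition of $\hat\theta$,
$$\|\hat\theta-\theta\|\lesssim J^{-1}\sum_l\|Z_l-\mathbb EZ_l\|_F .$$
The risk is therefore $\lesssim1/(NJ)\lesssim L/(N\mathcal I(M))$.

The entries of $Z_{lk}$ have fourth moments bounded by a power of $n$. Truncate them at $(nN)^C$ and round them to precision $(nN)^{-C}$. For large $C$ this changes $Z_l$ by $O(1/N)$ in mean square, and each block sends $O(\ln(nN))$ bits.

When $A$ is known, use $\hat\Gamma=Z_1/Q_1(\rho_A)$ without rounding. The formula for $\mu_h$ gives $a_1(\rho_A)\gtrsim J$, so $Q_1(\rho_A)\gtrsim J$ by (9). This estimator is additive and unbiased, and obeys the same risk bound.

Finally, if $\tau=0$ and $K<K_\varepsilon$, let each party split its block into $K_\varepsilon$ equal sub-blocks, discarding the remainder. This changes $M$ and $L$ by constant factors only. ∎

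### 3.1. Connection to GSPS

With segmentation, GSPS estimates $\Gamma$ by averaging the $p\times p$ diagonal blocks of covariance matrices fitted separately on each segment. This estimator is additive. By Theorem 1(a), under RS with $\tau=0$ its maximum risk is at least $c\sqrt K/(Nn)$, for every $K$ and every fixed choice of penalty. An iterative solver for the second stage, with blocks exchanging finite-precision objective values and gradients, is a protocol and is subject to the first bound of the theorem.

For a fixed design and $N\to\infty$, Theorem 2 also identifies the best constant in any covariance model. Take $\Lambda=\lambda_{\min}(\Sigma)I$ and minimize over all $D$ that agree with $\dot\Sigma$ inside the blocks. If $B=o(N)$, Hilbert space duality bounds the limiting information per realization by
$$\sup_{Q\text{ symmetric, block diagonal}}\frac{\operatorname{tr}(Q\dot\Sigma)^2}{2\operatorname{tr}(Q\Sigma Q\Sigma)} .$$
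This is the Godambe information of the best sum of within-block quadratic forms. Interaction and nonlinear summaries add nothing to first order.

### 3.2. Computational complexity

For $\tau>0$, each $Q_l$ is a sum of rank-one matrices on disjoint sets of locations, with the diagonal removed. For $\tau=0$, each $Q_l$ has $O(n)$ nonzero entries, obtained from $O(m)$ linear systems of order at most $K$. In both cases, once the weights are known, all the messages can be computed in $O(Nnp^2)$ operations. The final minimization is over a set of fixed dimension.

## 4. Block likelihood and spatial segmentation

Let $\tau=0$ and let $A$ be known. Write $Y_{rk}\in\mathbb R^{m\times p}$ for realization $r$ on block $k$, and $R_k$ for the correlation matrix of that block. The product of the block likelihoods is maximized at
$$\hat\Gamma_{\rm BL}=\frac1{Nn}\sum_{r,k}Y_{rk}^\top R_k^{-1}Y_{rk},$$
which is also the average of the $K$ block estimates. Independent blocks would give it a risk of order $1/(Nn)$.

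**Theorem 7.** *Under RS, with probability at least $1-\delta$,*
$$\mathbb E_\theta\|\hat\Gamma_{\rm BL}-\Gamma\|_F^2\asymp\frac K{Nn}\qquad\text{uniformly over }\Theta.$$

*Proof.* In the reproducing kernel space of $\rho_A$, let $\Pi_k$ be the projection on the span of the functions $\rho_A(\cdot-x_i)$ with $i$ in block $k$. The estimator is unbiased, and its risk is
$$\frac{(\operatorname{tr}\Gamma)^2+\operatorname{tr}\Gamma^2}{Nn^2}\Big\|\sum_k\Pi_k\Big\|_{\rm HS}^2 .$$
Always $Km\le\|\sum_k\Pi_k\|_{\rm HS}^2\le K^2m$. It remains to prove a lower bound $cK^2m$ when $K$ exceeds a constant.

Let $q_0=\dim\mathcal P$. Fix disjoint closed balls $O_0,O_1,\dots,O_{q_0}$ in $(0,1)^d$. Choose them so that any points $z_i\in O_i$, $1\le i\le q_0$, determine a unique interpolant $I_zv\in\mathcal P$, with uniformly bounded Lagrange polynomials. Small balls around a unisolvent set have this property. For $z_0\in\mathcal X$, define the contrast
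$$\xi(v)=v(z_0)-(I_zv)(z_0).\tag{10}$$
It annihilates $\mathcal P$ and has bounded coefficients.

Take a smooth $\varphi$, compactly supported in $(0,1)^d$, that equals $1$ on $O_0$ and $0$ on the other balls. Divide $\mathcal X$ into cubes of side $\ell=1/\lfloor m^{1/d}\rfloor$, and put $v_o=\ell^\nu\varphi((\cdot-o)/\ell)$.

Suppose block $k$ meets each of the sets $o+\ell O_i$, $0\le i\le q_0$. The resulting functional $\xi\circ S_{o,\ell}$ has bounded norm by (1) and (2). It uses only values on block $k$, and equals $1$ at $v_o$. Since $\Pi_kv_o$ agrees with $v_o$ on that block, $\|\Pi_kv_o\|\gtrsim1$.

For each block, the number of such corners $o$ is at most $m$ and has mean $\gtrsim m$. These numbers are independent across blocks. For large $K$, Chebyshev's inequality shows that their sum is $\gtrsim Km$ with probability $1-\delta$. By (F2), the Gram matrix of the $v_o$ has bounded spectral norm, so $\|\sum_ov_o\otimes v_o\|_{\rm HS}\lesssim\sqrt m$. Therefore
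$$Km\lesssim\Big\langle\sum_k\Pi_k,\sum_ov_o\otimes v_o\Big\rangle\lesssim\sqrt m\,\Big\|\sum_k\Pi_k\Big\|_{\rm HS}.\qquad∎$$

**Theorem 8.** *Let $\tau\ge0$, and use SS with $K=k^d\le c\,\mathcal I(n)$. With probability at least $1-\delta$,*
$$\mathcal R(B)\asymp\frac1{N\mathcal I(n)}\qquad\text{for all }B\ge CK\ln(nN).$$
*The minimax risk for pooled data has the same order.*

*Proof.* With one block, every estimator of finite risk is additive. Theorem 1(a) with $K=1$ therefore gives the lower bound for pooled data, and hence for SS.

For the upper bound, run Algorithm 1 with artificial random blocks: one if $\tau>0$, and $K_\varepsilon$ if $\tau=0$. Its risk is $\lesssim1/(N\mathcal I(n))$. The matrices constructed in the proof of Lemma 6 link only locations in a common grid cube, of side $h$ if $\tau>0$ and of side $\ell$ if $\tau=0$.

That grid has order $\mathcal I(n)$ cubes. For small $c$, the number of cubes per side can be rounded down to a multiple of $k$ at the cost of a factor at most two, which affects only constants. Every grid cube then lies inside one spatial block. Each $Z_l$ is thus a sum of $K$ terms computed by the spatial blocks, and these are rounded as before. ∎

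**Remark.** Let $\tau=0$, $N=1$, and $K\to\infty$ with $K=n^{o(1)}$. Attaining the pooled rate takes $O(K\ln n)$ bits under SS. By Theorem 1(a), it takes at least $n^{1-o(1)}$ bits under RS.

## 5. Conclusions and future research

For covariance estimation in Matérn fields on a fixed domain, $K$ random blocks of size $m$ are worth $m\sqrt K$ locations. For exact data, the block likelihood extracts the value of only $m$ locations, while contiguous blocks retain that of all $mK$. When the partition can be chosen, these rates favor SS. When the data are already scattered among machines, they favor combination rules that use the dependence between blocks.

Three questions remain open. First, for exact data our bounds differ by the factor $\ln(eK)$, which we expect can be removed from the upper bound. Second, we have not determined the risk for budgets between $N\mathcal I(M)/K^\beta$ and the cost of sending all the data. Third, the square-root law is proved only for known finite smoothness and fixed dimension. Theorem 2 also applies to squared exponential correlations and to growing dimension, but those cases need a different decomposition (3) and may behave differently.

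## References

Alegría, A. (2024). Assessing the impact of block size on block likelihood estimation: a comparative study. arXiv:2401.11265.

Anderes, E. (2010). On the consistent separation of scale and variance for Gaussian random fields. *Ann. Statist.* 38.

arXiv:2612.19977 (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory.

Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *J. Mach. Learn. Res.* 18.

Bachoc, F., Bevilacqua, M. and Velandia, D. (2019). Composite likelihood estimation for a Gaussian process under fixed domain asymptotics. *J. Multivariate Anal.* 174.

Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* 21.

Chen, H., Zheng, L., Al Kontar, R. and Raskutti, G. (2022). Gaussian process parameter estimation using mini-batch stochastic gradient descent: convergence guarantees and empirical benefits. *J. Mach. Learn. Res.* 23.

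Davanloo Tajbakhsh, S., Aybat, N. S. and del Castillo, E. (2014). On the theoretical guarantees for parameter estimation of Gaussian random field models: a sparse precision matrix approach. arXiv:1405.5576.

Davanloo Tajbakhsh, S., Aybat, N. S. and del Castillo, E. (2016). Generalized sparse precision matrix selection for fitting multivariate Gaussian random fields to large data sets. arXiv preprint.

Deisenroth, M. P. and Ng, J. W. (2015). Distributed Gaussian processes. *Proc. ICML*.

Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.

Eidsvik, J., Shaby, B. A., Reich, B. J., Wheeler, M. and Niemi, J. (2014). Estimation and prediction in spatial models with block composite likelihoods. *J. Comput. Graph. Statist.* 23.

Guhaniyogi, R. and Banerjee, S. (2018). Meta-kriging: scalable Bayesian modeling and inference for massive spatial datasets. *Technometrics* 60.

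Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. *Proc. STOC*.

Krieg, D. and Ullrich, M. (2021). Function values are enough for $L_2$-approximation. *Found. Comput. Math.* 21.

Loh, W.-L., Sun, S. and Wen, J. (2021). On fixed-domain asymptotics, parameter estimation and isotropic Gaussian random fields with Matérn covariance functions. *Ann. Statist.* 49.

Mukerjee, R. (2021). Improving upon the effective sample size based on Godambe information for block likelihood inference. arXiv:2112.09840.

Oliveira, R. I. (2010). Sums of random Hermitian matrices and an inequality by Rudelson. *Electron. Commun. Probab.* 15.

Rahmani, M. R., Yassaee, M. H., Maddah-Ali, M. A. and Aref, M. R. (2024). Fundamental limits of distributed covariance matrix estimation under communication constraints. *Proc. ICML*.

Stein, M. L. (2014). Limitations on low rank approximations for covariance matrices of spatial data. *Spatial Statistics* 8.

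Szabó, B., Vuursteen, L. and van Zanten, H. (2023). Optimal high-dimensional and nonparametric distributed testing under communication constraints. *Ann. Statist.* 51.

Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *J. Amer. Statist. Assoc.* 99.

## Appendix

Fix a smooth radial function $\chi$ that equals $1$ for $\|u\|\le1/2$ and $0$ for $\|u\|\ge1$.

### Proof of Lemma 3

Split $\phi$ by a smooth radial dyadic partition of unity. This gives $g=\sum_{i\ge0}b_i$, and integration by parts shows that
$$|\partial^\alpha b_i(u)|\lesssim_{\alpha,k}2^{-i(2\nu-|\alpha|)}(1+2^i\|u\|)^{-k}\qquad\text{for all }\alpha\text{ and }k.$$
Put $e_j=\sum_{i\ge j}(b_i-b_i(0))$. Then $e_j(0)=0$ and $|e_j|\lesssim2^{-2\nu j}$. Taking $k\ge|\alpha|$ also gives
$$|\partial^\alpha e_j(u)|\lesssim_\alpha2^{-j(2\nu-|\alpha|)}\qquad\text{for }\|u\|\ge2^{-j-2}.$$
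Define $\bar g_j=\chi(2^j\cdot)e_j$ and
$$g_j=\bar g_j-\bar g_{j+1}=\big(\chi(2^j\cdot)-\chi(2^{j+1}\cdot)\big)e_j+\chi(2^{j+1}\cdot)\big(b_j-b_j(0)\big).$$
The first term vanishes for $\|u\|\le2^{-j-2}$, so $g_j$ has the stated properties. Since $\bar g_j\to0$ uniformly, $\bar g_j=\sum_{i\ge j}g_i$. The remainder $g_*=g-\bar g_0=g(0)+(1-\chi)e_0$ has bounded derivatives.

Finally, let $\zeta$ be smooth, compactly supported and equal to $1$ on $\mathcal X$. Put
$$G_j(x,x')=\zeta(x)\zeta(x')\Big(g_*+\sum_{i<j}g_i\Big)(x-x').$$
The term containing $g_i$ is supported on a set of volume $\lesssim2^{-id}$. By (F2), its squared norm is $\lesssim2^{-4\nu i}2^{-id}2^{4si}=2^{id}$. Summing the norms proves (5). ∎

### Proof of Lemma 4

Choose $j_0\ge0$ with $2^{j_0d}\asymp\mathcal I(M)$, and put $h=2^{-j_0}$. We construct a decomposition $[g]=D_0+\Delta$ in which the diagonal blocks of $\Delta$ vanish, and then take $D=D_0\otimes\Gamma'$. Note that $\|\Sigma^{-1/2}D\Sigma^{-1/2}\|_F$ can only increase when $\Sigma$ is replaced by a smaller positive definite matrix.

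*The case $\tau>0$.* Here $h^{-2s}\asymp M$. Let $\Delta$ be the part of $[\bar g_{j_0}]$ outside the diagonal blocks. Then $D_0$ is $[G_{j_0}]$ plus the within-block part of $[\bar g_{j_0}]$, whose diagonal entries vanish.

Use $\Sigma\succeq\gamma^{-1}R_A\otimes I$ and (F1) for the first part, and $\Sigma\succeq\tau^2I$ for the second. By (5), (8) and Markov's inequality,
$$\|\Sigma^{-1/2}D\Sigma^{-1/2}\|_F^2\lesssim h^{-d}+h^{4\nu}P(h)\lesssim h^{-d}+M^2h^{4\nu+d}\asymp\mathcal I(M).$$

Since $nh^d\gtrsim n^{2\nu/(2\nu+d)}$, Chernoff's inequality and a union bound over grid cubes show that, with probability $1-\delta$, every ball of radius $h$ contains $\lesssim nh^d$ locations. Bounding row sums gives
$$\|\Delta\|_2\lesssim nh^{2\nu+d}\asymp n/M=\sqrt K .$$
Take $\Lambda=\tau^2I$ and $W=\tau^{-2}\Delta\otimes\Gamma'$.

*The case $\tau=0$.* Define $t_0$ by $t_0^{-d}=n\sqrt KL^2$. Then $(h/t_0)^d\asymp KL^2$ and $n^2t_0^d=M/L^2$. For $j\ge j_0$, call a location *$j$-bad* if either of the following holds:

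- another location of its own block lies within $2^{-j}$;
- another location of any block lies within $\min(2^{-j},t_0)$.

The number $n_j$ of $j$-bad locations satisfies
$$\mathbb En_j\lesssim M^22^{-jd}+n^2\min(2^{-jd},t_0^d).$$
There are $O(L)$ dyadic scales between $t_0$ and $h$, so $\mathbb E\sum_{j\ge j_0}\sqrt{n_j}\lesssim\sqrt M$. With probability $1-\delta$, therefore,
$$\sum_{j\ge j_0}\sqrt{n_j}\lesssim\sqrt M.\tag{11}$$

By mollifying an indicator function, choose $\chi_j:\mathbb R^d\to[0,1]$ that vanishes at the $j$-bad locations, equals $1$ at distance more than $2^{1-j}$ from all of them, and satisfies $|\partial^\alpha\chi_j|\lesssim_\alpha2^{j|\alpha|}$. Put
$$\Delta=\sum_{j\ge j_0}[(\chi_j\otimes\chi_j)g_j],\qquad D_0=[G_{j_0}]+\sum_{j\ge j_0}[(1-\chi_j\otimes\chi_j)g_j].$$
The function $(1-\chi_j\otimes\chi_j)g_j$ is supported on a set of volume $\lesssim n_j2^{-2jd}$. By (F2), its squared norm is $\lesssim n_j$. Now (F1), (5) and (11) give $\|\Sigma^{-1/2}D\Sigma^{-1/2}\|_F^2\lesssim M$.

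If $g_j(x_i-x_{i'})\ne0$, then $i\ne i'$ and $\|x_i-x_{i'}\|\le2^{-j}$. If these two locations share a block, then $x_i$ is $j$-bad. Hence the diagonal blocks of $\Delta$ vanish.

Let $U$ be the set of locations with no other location within $t_0$. If $i\notin U$ and $g_j(x_i-x_{i'})\ne0$, then the nearest neighbor of $x_i$ lies within $\min(2^{-j},t_0)$, so $x_i$ is again $j$-bad. Thus $\Delta$ is supported on $U\times U$. Its entries are $\lesssim h^{2\nu}$ and vanish at lags exceeding $h$. Since $U$ is $t_0$-separated,
$$\|\Delta\|_2\lesssim h^{2\nu}(h/t_0)^d .$$

For $v\in\mathbb R^n$, put $f=\sum_{i\in U}v_i\chi(2(\cdot-x_i)/t_0)$. By (F1) and (F2),
$$\|v_U\|^2=\sum_{i=1}^nv_if(x_i)\lesssim(v^\top R_Av)^{1/2}\,t_0^{-\nu}\|v_U\| .$$
Hence $\Sigma\succeq\Lambda:=ct_0^{2\nu}I_U\otimes I_p$, where $I_U$ is the coordinate projection on $U$. With $W=\Delta\otimes\Gamma'/(ct_0^{2\nu})$, identity (3) holds, and
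$$\|W\|_2^2\lesssim(h/t_0)^{4s}\asymp(KL^2)^{2+4\nu/d}\lesssim K^\beta .$$

In both cases, the events used depend only on the design. ∎

### Proof of Lemma 5

For $\psi\in\mathcal W$, we have $|\hat\psi(\omega)|\le C_\psi\|\omega\|^{\lceil s\rceil}$ near zero. Thus $\mu_h(\theta;\psi)$ and its derivative in $\theta$ are continuous on $[0,1]\times\Theta$.

Consider the compact set of quadruples $(h,\theta,\theta',v)$ in which $v=(\dot\Gamma,\dot A)$ is a unit direction, $\operatorname{tr}\dot A=0$, and $\theta-\theta'=\|\theta-\theta'\|v$. On this set, define the continuous function
$$\Psi_\psi=\int_0^1\partial_v\mu_h\big(\theta'+t(\theta-\theta');\psi\big)\,dt .$$
Then $\mu_h(\theta;\psi)-\mu_h(\theta';\psi)=\|\theta-\theta'\|\Psi_\psi$. By compactness, it suffices to find at each quadruple one $\psi$ with $\Psi_\psi\ne0$.

Take a nonzero smooth bump $b$ in $(0,1)^d$, a unit vector $e$, and an integer $k\ge s/2$. For $\lambda>0$, put
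$$\psi_\lambda(u)=(-\nabla^2)^k\big(b(u)\cos(\lambda e^\top u)\big)\in\mathcal W .$$
Its Fourier transform is $\frac12\|\omega\|^{2k}(\hat b(\omega+\lambda e)+\hat b(\omega-\lambda e))$. By dominated convergence, as $\lambda\to\infty$, the function $\lambda^{2s-4k}\mu_h(\theta;\psi_\lambda)$ converges together with its derivative to a fixed positive multiple of
$$\mu^e(\theta)=\det(A)^{1/2}(e^\top Ae)^{-s}\,\Gamma .$$

As $e$ varies, $\operatorname{tr}\mu^e(\theta)$ determines $A$ up to scale. The constraint $\operatorname{tr}A=d$ then determines $A$, and $\mu^e$ determines $\Gamma$. This handles quadruples with $\theta\ne\theta'$.

If $\theta=\theta'$ and $\partial_v\mu^e(\theta)=0$ for all $e$, then $e^\top\dot Ae/e^\top Ae$ is constant in $e$. So $\dot A$ is a multiple of $A$, and it vanishes because its trace does. Then $\dot\Gamma=0$ as well, contradicting $\|v\|=1$. In either case, a suitable $e$ and a large $\lambda$ give $\Psi_{\psi_\lambda}\ne0$. ∎

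### Proof of Lemma 6

We drop the index $l$. The constant $\eta\in(0,1)$ below will be small in terms of $\varepsilon$.

*The case $\tau>0$.* Choose an integer $1/h$ with $h^{-2s}\asymp\eta M$, which is possible for $m\ge m_\varepsilon$. Let $\mathcal C$ contain all corners. For distinct $i,i'$ in the same block, put
$$Q_{ii'}=\frac{a(x_i,x_{i'})}{n(m-1)} .$$
As an element of $(H\otimes H)^*$, $Q$ is an average of $K$ independent $U$-statistics with mean $a$. Point evaluations have bounded norm in $H^*$. Hoeffding's variance decomposition and (6) therefore give
$$\mathbb E\|Q-a\|_*^2\lesssim\frac1n\int\|a(x,\cdot)\|_{H^*}^2\,dx+\frac{\|a\|_{L^2}^2}{M^2}\lesssim J\Big(\frac{h^{-2s}}n+\frac{h^{-4s}}{M^2}\Big)\lesssim\eta J .$$
Conditioning on $x_i$ gives the same bound for $\mathbb E\sum_i\|\sum_{i'}Q_{ii'}\delta_{x_{i'}}\|_{H^*}^2$. By (F1), this sum controls $\operatorname{tr}(QR_AQ)$ uniformly in $A$. Also,
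$$\mathbb E\|Q\|_F^2\lesssim Jh^{-4s}/M^2\lesssim J .$$
The last quantity in (7) equals
$$\|R_A^{1/2}QR_A^{1/2}\|_F^2+2\tau^2\operatorname{tr}(QR_AQ)+\tau^4\|Q\|_F^2 .$$
For small $\eta$, Markov's inequality, (F1) and (6) now yield (7).

*The case $\tau=0$.* We apply kernel quadrature to products of contrasts, with one product from each block. Quadrature and recovery from independent random nodes follow Bach (2017) and Krieg and Ullrich (2021). The point here is that $K$ such products resolve about $\sqrt K$ modes in each of the two variables.

**Step 1: random contrasts.** Let $\xi$ be the contrast (10), with $z_0$ uniform on $\mathcal X$ and $z_i$ uniform on $O_i$ for $1\le i\le q_0$, all independent. Let $\xi'$ be an independent copy. Regard $\Phi=\xi\otimes\xi'$ as a vector in $\mathcal H\otimes\mathcal H$, and put $\mathsf T=\mathbb E\,\Phi\Phi^*$.

Every $v\in\mathcal H$ is orthogonal to the polynomial $I_zv$, so $\mathbb E\xi(v)^2\ge\|v\|_{L^2}^2$. Taking tensor products gives
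$$\langle F,\mathsf TF\rangle\ge\|F\|_{L^2}^2,\qquad F\in\mathcal H\otimes\mathcal H.\tag{12}$$

By compactness of the embedding in $L^2$, the space $\mathcal H$ has an orthogonal basis $(e_i)$ that is orthonormal in $L^2$. Write $\|e_i\|_{\mathcal H}^2=1/\sigma_i$, so that $\sigma_i\lesssim1$. Applying (1) to the span of the $e_i$ with $\sigma_i\ge t$ gives
$$\sup_x\sum_{\sigma_i\ge t}e_i(x)^2\lesssim t^{-d/(2s)} .$$
Let $0<\kappa\le1/2$. Grouping the $\sigma_i$ dyadically and using $d<2s$, we get
$$\sum_{i,i'}\frac{e_i(x)^2e_{i'}(x')^2}{1+\kappa/(\sigma_i\sigma_{i'})}\lesssim\sum_{j,j'\ge0}2^{(j+j')d/(2s)}\min\Big(1,\frac{2^{-j-j'}}\kappa\Big)\lesssim\kappa^{-d/(2s)}\ln\frac1\kappa .$$
By the Cauchy–Schwarz inequality,
$$\Phi(F)^2\lesssim\|F\|_\infty^2\lesssim\kappa^{-d/(2s)}\ln(1/\kappa)\,\big(\|F\|_{L^2}^2+\kappa\|F\|_{\mathcal H\otimes\mathcal H}^2\big).$$
Together with (12), this shows that $X=(\mathsf T+\kappa)^{-1/2}\Phi$ satisfies
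$$\|X\|^2\le U_\kappa:=C\kappa^{-d/(2s)}\ln(1/\kappa),\qquad\mathbb EXX^*\preceq I.$$

**Step 2: quadrature.** For $k$ independent copies of any vector with these two bounds, Lemma 1 of Oliveira (2010) gives
$$\Pr\Big(\Big\|\frac1k\sum_iX_iX_i^*-\mathbb EXX^*\Big\|_2>\frac12\Big)\le4k^2e^{-ck/U_\kappa}.\tag{13}$$
The bound does not involve the dimension, so it extends to Hilbert space by finite-dimensional projection. Outside this event, the operator $\hat{\mathsf T}=k^{-1}\sum_i\Phi_i\Phi_i^*$ satisfies $\hat{\mathsf T}+\kappa\succeq\frac12(\mathsf T+\kappa)$.

Let $a_0\in L^2(\mathcal X^2)$, and let $b\in\mathcal H\otimes\mathcal H$ represent the functional $F\mapsto\int a_0F$. By (12), $\langle b,(\mathsf T+\kappa)^{-1}b\rangle\le\|a_0\|_{L^2}^2$. Put $F_0=(\hat{\mathsf T}+\kappa)^{-1}b$ and $w_i=\Phi_i(F_0)/k$. Then $b-\sum_iw_i\Phi_i=\kappa F_0$, and
$$\kappa\|F_0\|^2+k\|w\|^2=\langle b,(\hat{\mathsf T}+\kappa)^{-1}b\rangle\le2\|a_0\|_{L^2}^2 .$$
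Consequently,
$$\Big\|b-\sum_iw_i\Phi_i\Big\|^2\le2\kappa\|a_0\|_{L^2}^2,\qquad\|w\|^2\le\frac2k\|a_0\|_{L^2}^2.\tag{14}$$

**Step 3: finding contrasts in the blocks.** Split each block, without regard to position, into $2(q_0+1)$ groups of size $m'=\lfloor m/(2q_0+2)\rfloor$. Assign one group to each point of $\xi$ and of $\xi'$. Divide $\mathcal X$ into cells of side $\ell=1/\lfloor m'^{1/d}\rfloor$, so that $\ell^{-d}\asymp m$.

A block *serves* the cell with corner $o$ if every group has a location in its assigned region, which is $o+\ell\mathcal X$ or $o+\ell O_i$. In that case, take the first such location from each group. Blocks serve a given cell independently, each with probability at least a constant $\pi_0>0$. Conditionally on which blocks serve it, the rescaled locations give independent copies of $\Phi$.

Put $k=\lfloor\pi_0K/2\rfloor$ and $\kappa=(C_1L^2/K)^{2s/d}$, where $C_1\ge1$. Then $U_\kappa\lesssim K/(C_1L)$. Call a cell *good* if at least $k$ blocks serve it and the first $k$ of them avoid the event in (13).

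Choose $C_1$ large, and then $K_\varepsilon$ large. Then $\kappa\le1/2$, and by Chebyshev's inequality and (13), each cell is good with probability at least $1-\delta/2$. By Markov's inequality, at least half of the cells are good with probability at least $1-\delta$.

**Step 4: assembling $Q$.** Choose an integer $j\ge1$ with $\kappa j^{4s}\asymp\eta$, enlarging $K_\varepsilon$ if necessary. Put $h=\ell/j$. Then
$$J=\ell^{-d}j^d\asymp\eta^{d/(4s)}\,\frac{m\sqrt K}L=\eta^{d/(4s)}\,\frac ML .$$
Let $\mathcal C$ consist of the corners of the cubes of side $h$ inside good cells, so that $|\mathcal C|\ge J/2$.

Let $a_0$ be the density $a$ formed on the unit cube with mesh $1/j$ and all corners, and let $b$ represent it as in Step 2. By (6), $\|a_0\|_{L^2}^2\lesssim j^{d+4s}$. By scaling,
$$a=\sum_{o\text{ good}}b\circ(S_{o,\ell}\otimes S_{o,\ell}).$$
In each good cell, take the weights from (14), and define
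$$Q=\sum_{o\text{ good}}\ \sum_{i\le k}w_{oi}\,\Phi_{oi}\circ(S_{o,\ell}\otimes S_{o,\ell}).$$
The contrasts annihilate $\mathcal P$. Each summand is therefore $\ell^{-2\nu}w_{oi}$ times a combination, with bounded coefficients, of evaluations at $(q_0+1)^2$ pairs of distinct locations from one block. Different summands use different pairs.

By (2), (14) and the Cauchy–Schwarz inequality,
$$\|Q-a\|_*^2\lesssim\ell^{-d}\kappa j^{d+4s}\lesssim\eta J,$$
which is at most $\varepsilon^2J$ for small $\eta$. Furthermore,
$$\|Q\|_F^2\lesssim\ell^{-4\nu-d}\,\frac{j^{d+4s}}K=\frac{Jh^{-4s}\ell^{2d}}K\asymp\frac{Jh^{-4s}}{M^2}.$$
The last bound in (7) follows from the first, together with (6) and (F1). The good cells do not depend on $\psi$, so the construction applies to $\psi_1,\dots,\psi_q$ simultaneously. ∎
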